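# Properly Learning Deletion Sets for Finitely Many Forbidden Induced Subgraphs Has the Exponent of CNF-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a graph class defined by forbidden induced subgraphs with at most $h$ vertices. Brand, Ganian and Simonov showed that a hidden $k$-vertex deletion set to $\mathcal H$ can be properly PAC-learned in time $h^k\cdot\mathrm{poly}$. We determine how far the base $h$ can be lowered. For every nontrivial class of this kind, the infimum of the achievable bases is exactly $q(\mathcal H)^\sigma$. Here $q(\mathcal H)$ is a computable integer between $2$ and $h$, and $\sigma\in[0,1]$ is the randomized exponent of CNF satisfiability with unrestricted clause width.

This identity is unconditional, while the value of $\sigma$ is open. Under the hyperclique hypothesis the optimal base is $q(\mathcal H)$, and time $2^{o(k)}\cdot\mathrm{poly}$ is impossible unless Clique has a randomized fixed-parameter algorithm. In contrast, if the Exponential Time Hypothesis fails, then every fixed accuracy can be reached with a base arbitrarily close to $1$. Our main tool is a sparsification theorem for consistency checking that preserves the exponent of the search tree.

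## 1 Introduction

Proper PAC learning (Valiant 1984) asks for a hypothesis of the same form as the hidden concept. This is the natural requirement when the concept is itself the object of interest, such as a small set of important vertices in a network. It also makes many learning problems NP-hard (Pitt and Valiant 1988). Brand, Ganian and Simonov (2023) developed a parameterized theory for such problems. Their most general algorithmic result concerns a hidden set $S$ of $k$ vertices, where each sample is a graph $G$ labeled according to whether $G-S$ belongs to a fixed class $\mathcal H$. If $\mathcal H$ is defined by forbidden induced subgraphs with at most $h$ vertices, then a search tree with $h^k$ leaves yields a fixed-parameter learner.

For the corresponding optimization problems, this search tree (Cai 1996) was only the beginning. The base for Vertex Cover, for instance, went from $2$ to below $1.28$ (Chen, Kanj and Xia 2010), using ideas specific to that problem. It is natural to ask which bases can be reached in learning, and how the answer depends on $\mathcal H$.

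Such questions used to be answered by assuming the Exponential Time Hypothesis (ETH) or its strong form. However, refutations of ETH were announced in 2026; see the discussion by Bilyk et al. (2026). Kundu et al. (2026) have since shown how subexponential algorithms for bounded-width satisfiability yield $2^{o(k)}$-time algorithms for these very deletion problems. We therefore seek an answer that holds whatever the complexity of satisfiability turns out to be.

**Contribution.** We associate with $\mathcal H$ an integer $q(\mathcal H)$, its *critical number*, and prove that the optimal base for properly learning deletion sets to $\mathcal H$ is
$$q(\mathcal H)^\sigma ,$$
where $2^\sigma$ is the optimal base for randomized CNF satisfiability. This holds for every infinite class defined by a finite nonempty list of forbidden induced subgraphs, and uses no complexity assumption. For vertex covers and for deletion sets to cluster graphs, cographs and split graphs, the optimal bases are $2^\sigma$, $3^\sigma$, $4^\sigma$ and $5^\sigma$. In particular, beating the base $q(\mathcal H)$ for one class beats it for all of them. Our reductions have three further consequences:

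1. The optimal base equals $q(\mathcal H)$ unless the hyperclique hypothesis fails for randomized algorithms.
2. No proper learner runs in time $2^{o(k)}\cdot\mathrm{poly}$, with an effective $o(k)$, unless Clique has a randomized fixed-parameter algorithm.
3. If ETH fails, then for every fixed error $\varepsilon$ and every $\gamma>0$, time $2^{\gamma k}\cdot\mathrm{poly}$ suffices.

The lower bounds hold even if the learner may output a vertex set of any size.

Most of the work goes into showing that the lower bound is exact. A negative sample says that *some* forbidden subgraph survives the deletion, so a list of samples is a formula of depth three. Moreover, the search tree chooses among many more than $k$ vertices, and its choices are adaptive. We nevertheless compress the whole problem into a short list of CNF formulas with essentially $k\log_2 q(\mathcal H)$ variables and clause width $O(\log(2/\varepsilon))$.

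## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. A set *meets* another set if they intersect, and *misses* it otherwise. A *hitting set* of a family meets all of its members. Algorithms may be randomized with bounded error.

### 2.1 Learning Deletion Sets

Throughout, $\mathcal H$ is the class of graphs with no induced subgraph from a fixed finite list of *obstructions*, and $h$ is the largest number of vertices of an obstruction. We assume that $\mathcal H$ is *nontrivial*: the list is nonempty and $\mathcal H$ contains arbitrarily large graphs. Note that $\mathcal H$ is closed under vertex deletion.

**Definition 2.1** (Brand, Ganian and Simonov 2023). In *Learning $\mathcal H$-Deletion Set*, a set $S^*\subseteq[N]$ of size $k$ and a distribution on graphs with vertex set $[N]$ are hidden. A *learner* receives $N,k,\varepsilon,\delta$ and may draw graphs $G$ from the distribution. The sample $G$ is labeled *positive* if $G-S^*\in\mathcal H$, and *negative* otherwise. The learner outputs a set of at most $k$ vertices. With probability at least $1-\delta$, this set must mislabel a fresh sample with probability at most $\varepsilon$.

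A set is *consistent* with a list of labeled graphs if it gives each of them its label. As usual, learners are clocked, so their time bounds also hold when no consistent set exists.

**Definition 2.2.** The number $\operatorname{base}(\mathcal H)$ is the infimum of all $b\ge1$ for which some learner runs in time $b^k\cdot(N/(\varepsilon\delta))^{O(1)}$.

*Remark.* Some restriction on the hypothesis is necessary for this question to be meaningful. The label of $G$ is the conjunction of the features "$G[X]\in\mathcal H$" over all sets $X$ of size at most $h$ that miss $S^*$. Valiant's algorithm for conjunctions therefore learns it improperly in polynomial time.

### 2.2 Satisfiability

**Definition 2.3.** The number $\sigma$ is the infimum of all $\alpha\ge0$ such that satisfiability of CNF formulas with $n$ variables and $m$ clauses can be decided in time $2^{\alpha n}(n+m)^{O(1)}$.

In both definitions, the degree of the polynomial may depend on the algorithm. Clearly $\sigma\le1$. By self-reduction and repetition, a decision algorithm also finds satisfying assignments, with any desired confidence.

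The *width* of a formula is the largest number of literals in a clause. We say that *ETH fails* if 3-SAT can be solved in time $O(2^{\gamma n})$ for every $\gamma>0$. In that case the same holds for every fixed width (Impagliazzo, Paturi and Zane 2001). Definition 2.3 places no restriction on the width or on the number of clauses.

## 3 Sparsification for Consistency Checking

We first set graphs aside and work with set systems.

**Definition 3.1.** A *hitting instance of rank $q$* is a tuple $I=(V,\mathcal P,\mathcal N_1,\dots,\mathcal N_t,k)$. Here $\mathcal P,\mathcal N_1,\dots,\mathcal N_t$ are families of subsets of $V$ of size at most $q$, and $k\ge1$ is given in unary. A *solution* is a hitting set $S\subseteq V$ of $\mathcal P$ that has size at most $k$ and misses at least one member of each $\mathcal N_i$. The *density* of $I$ is $D=2+t/k$.

Fix $q\ge2$ and $\gamma>0$. In this section, constants hidden by $O(\cdot)$ may depend on both, whereas $\mathrm{poly}$ denotes a polynomial whose degree does not depend on $\gamma$.

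We describe a procedure that may ask yes/no questions about an unknown solution $S$. One answer to each type of question will be rare, which allows us to try all relevant answer sequences.

### 3.1 Maintaining a Sparse Family

For an integer $L\ge2$, set $\theta_0=\beta_0=1$ and
$$\beta_j=4\theta_{j-1}\beta_{j-1},\qquad \theta_j=qL\beta_j\theta_{j-1}\qquad(1\le j\le q).$$
Let $\beta=\beta_q$. Since $\beta$ is polynomial in $L$, we can fix $L$ so large that
$$(e\beta L)^{1/L}\le 2^{\gamma/(q+1)}.\tag{1}$$

We maintain a family $\mathcal A$ of nonempty sets of size at most $q$, which is initially empty. A set is *covered* if it contains a member of $\mathcal A$. The family is *sparse* if no member contains another and, for every nonempty $X$ and $1\le i<q$, fewer than $\theta_i$ members of size $|X|+i$ contain $X$.

For a nonempty set $A$ of size at most $q$, the procedure $\mathrm{Insert}(A)$ works as follows.

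1. If $A$ is covered, return.
2. Remove all supersets of $A$ from $\mathcal A$, and add $A$. We call this an *addition*.
3. Look for a nonempty $X\subsetneq A$ such that the family $\mathcal B$ of members of size $|A|$ containing $X$ has exactly $\theta_{|A\setminus X|}$ elements. If there is none, return. Otherwise fix one such $X$, remove $\mathcal B$ from $\mathcal A$, and ask whether $S$ meets $X$.
   - If the answer is yes, call $\mathrm{Insert}(X)$.
   - If the answer is no, call $\mathrm{Insert}(B\setminus X)$ for each $B\in\mathcal B$ in turn.

**Lemma 3.2.** *Whatever the answers, $\mathcal A$ is sparse at the beginning and end of every call. When a call returns, its argument is covered, and so is every set that was covered when the call began.*

*Proof.* We use induction on $|A|$, assuming that $\mathcal A$ is sparse when the call begins. After Step 2, no member contains another. The only counts that have increased are those inspected in Step 3, and they have increased by one. If none reaches its threshold, then $\mathcal A$ is sparse. Otherwise $A\in\mathcal B$, so removing $\mathcal B$ leaves a subfamily of the original family. This subfamily is sparse, and the recursive calls preserve sparsity.

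Every set removed in Step 3 contains the argument of a recursive call, and is therefore covered at the end. In particular, $A$ is covered at the end whether or not it is removed. The sets removed in Step 2 contain $A$. All other original members remain covered by induction. ∎

**Lemma 3.3.** *Let $|S|\le k$. Consider any sequence of calls whose arguments meet $S$, with all questions answered truthfully. Then there are at most $\beta k$ additions and at most $\beta k$ questions, and at most $k/L$ answers are no.*

*Proof.* Truthfulness ensures that the arguments of all recursive calls meet $S$ as well. Hence $S$ is always a hitting set of $\mathcal A$.

Let $b_j$ count the additions of sets of size at most $j$. An added set of size $j$ has one of three fates.

- *It remains until the end.* By sparsity, each vertex of $S$ lies in at most $\theta_{j-1}$ such sets, so there are at most $k\theta_{j-1}$ of them.
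- *It is removed in Step 2.* This happens during the addition of a smaller set, and each such addition removes at most $\theta_{j-1}$ sets of size $j$.
- *It is removed in Step 3.* At most $\theta_{j-1}$ sets are removed together. The argument of the first recursive call is a proper subset of one of them. It is not covered, because no member contained another. So each such removal is immediately followed by the addition of a smaller set.

Thus $b_j-b_{j-1}\le\theta_{j-1}(k+2b_{j-1})$, and induction gives $b_j\le\beta_jk$. Every question belongs to a distinct call that makes an addition, so there are at most $\beta k$ questions.

Now consider an answer no, and put $i=|A\setminus X|$. None of the $\theta_i$ sets $B\setminus X$ is covered when the question is asked. All of them are covered after the ensuing recursive calls. Each therefore contains a set $Z$ added during those calls.

A fixed nonempty $Z$ lies in at most $\theta_{i-|Z|}\le\theta_{i-1}$ of the sets $B\setminus X$. This is clear for $|Z|=i$. For $|Z|<i$, it follows from the bound on the number of members containing $X\cup Z$ after Step 2. Hence the recursive calls make at least $\theta_i/\theta_{i-1}=qL\beta_i$ additions of sets of size at most $i$.

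Any question asked within these calls has a smaller value of $i$. Different answers with the same $i$ thus account for disjoint sets of additions, and there are at most $b_i/(qL\beta_i)\le k/(qL)$ such answers. Summing over $i$ completes the proof. ∎

Lemma 3.3 does not require the inserted sets to be known in advance. We can therefore also spend its budget on sets that are discovered while processing the families $\mathcal N_i$.

### 3.2 Shortening the Negative Conditions

A *constraint of width $w$* is a condition on a set $S$ that depends only on the intersection of $S$ with a specified set of at most $w$ vertices.

**Lemma 3.4.** *Given a hitting instance $I$ of rank $q$, one can compute at most $2^{\gamma k}$ pairs $(\mathcal A,\mathcal C)$ in time $2^{\gamma k}D^{O(1)}\mathrm{poly}(|I|)$ such that:*

1. *Each $\mathcal A$ consists of $O(k)$ nonempty sets of size at most $q$, and each vertex lies in $O(1)$ of them. Every member of $\mathcal P$ contains a member of $\mathcal A$.*
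2. *Each $\mathcal C$ consists of $kD^{O(1)}$ constraints of width $O(\log D)$. Every set satisfying $\mathcal C$ misses a member of each $\mathcal N_i$.*
3. *For every solution $S$, there is a pair such that $S$ is a hitting set of $\mathcal A$ and satisfies $\mathcal C$.*

*Proof.* If $\emptyset\in\mathcal P$, we output nothing. Otherwise choose a constant $c\ge3$ with $\beta(4+\log c)/c\le\gamma/(q+1)$, and define
$$D_q=D,\qquad w_j=\lceil c\log D_j\rceil,\qquad D_{j-1}=2^{qw_j}D_j\qquad(j=q,\dots,1).$$
Then $D_j=D^{O(1)}$ and $w_j=O(\log D)$.

*The procedure.* We begin by inserting all members of $\mathcal P$. We then process *obligations*. An obligation is a triple $(U,Z,\mathcal N)$, where $Z\subseteq U$ and all members of $\mathcal N$ miss $U$. It stands for the statement
$$S\cap U=Z\quad\Longrightarrow\quad S\text{ misses a member of }\mathcal N.$$
In an obligation of *level* $j$, the members of $\mathcal N$ have size at most $j$. We start with the obligations $(\emptyset,\emptyset,\mathcal N_i)$ at level $q$, and process the levels in decreasing order.

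An obligation with $\emptyset\in\mathcal N$ always holds and is discarded. Any other obligation of level $0$ says that $S\cap U\ne Z$, and we put this constraint into $\mathcal C$.

For an obligation of level $j\ge1$, we greedily find a maximal family of pairwise disjoint uncovered members of $\mathcal N$. There are two cases.

*Case 1: the family has at least $w_j$ members.* Let $\mathcal T$ consist of $w_j$ of them, and ask whether $S$ satisfies the stronger obligation $(U,Z,\mathcal T)$. If it does, put that obligation into $\mathcal C$ as a constraint and move on. Otherwise we speak of a *refusal*. In this case $S$ meets every member of $\mathcal T$. We insert all of them and process $(U,Z,\mathcal N)$ again.

*Case 2: the family has fewer than $w_j$ members.* Its union $W$ has size at most $qw_j$ and, by maximality, meets every uncovered member of $\mathcal N$. For every $Z'\subseteq W$, we create the following obligation of level $j-1$:
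$$\bigl(U\cup W,\ Z\cup Z',\ \{R\setminus W: R\in\mathcal N\text{ uncovered},\ R\cap Z'=\emptyset\}\bigr).$$

Every refusal decreases the number of uncovered members of $\mathcal N$, so the procedure terminates. There are at most $kD_j$ obligations of level $j$, and every constraint has width at most $q\sum_jw_j$.

*Correctness.* The constraint recorded in Case 1 implies the obligation it replaces. In Case 2, suppose that a set $S'$ satisfies all new obligations and that $S'\cap U=Z$. The obligation for $Z'=S'\cap W$ provides a member of $\mathcal N$ that $S'$ misses. This proves item 2, whatever the answers.

Now let $S$ be a solution, and let all answers be truthful. Then every inserted set meets $S$, so $S$ meets every covered set. If $S$ misses a member $R$ of $\mathcal N$, then $R$ is uncovered and misses $S\cap W$. By induction over the levels, $S$ satisfies every obligation created in Case 2. It therefore satisfies all of $\mathcal C$.

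*Enumerating the answers.* By Lemma 3.3, a truthful run makes at most $\beta k$ additions. The answers given to $\mathrm{Insert}$ are determined by the positions of the answers no. These form a subset of $[\beta k]$ of size at most $k/L$. By (1), there are at most $(e\beta L)^{k/L}\le2^{\gamma k/(q+1)}$ such subsets.

A refusal at level $j$ causes at least $w_j$ additions, because $w_j$ pairwise disjoint uncovered sets become covered. So a truthful run has at most $r_j=\lfloor\beta k/w_j\rfloor$ refusals at level $j$. The Case 1 answers at that level are determined by the number of refusals given to each obligation. The number of possibilities is at most
$$\binom{\lfloor kD_j\rfloor+r_j}{r_j}\le\bigl(e(1+D_jw_j)\bigr)^{\beta k/w_j}\le2^{\beta k(4+\log c)/c}\le2^{\gamma k/(q+1)},$$
where we used $w_j\ge c\log D_j\ge c$.

We simulate the procedure for all of the at most $2^{\gamma k}$ combinations, abandoning a run if it exceeds $\beta k$ additions. Each simulation takes time $D^{O(1)}\mathrm{poly}(|I|)$. Every completed run outputs its pair, which satisfies item 1 by Lemma 3.2. All truthful runs are among these, which proves item 3. ∎

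### 3.3 Encoding the Search Tree Locally

One variable per vertex of $\bigcup\mathcal A$ would now give formulas with $O(k)$ variables, but the hidden constant would destroy the base. A path in the search tree can be described by only $k\log q$ bits, but deciding whether it selects a given vertex may require reading all of them. The next lemma provides an encoding that is both short and local.

**Lemma 3.5.** *Fix $\Delta$. Let $\mathcal A$ consist of at most $\Delta k$ nonempty sets of size at most $q$, with each vertex in at most $\Delta$ of them. One can list $O(2^{\gamma k})$ maps $z\mapsto S(z)$, each constructible and evaluable in polynomial time, such that:*

1. *The argument $z$ has at most $(\log q+\gamma)k+O(1)$ bits, and $|S(z)|\le k$.*
2. *For each vertex $v$, whether $v\in S(z)$ depends on $O(1)$ bits of $z$, whose positions can be computed in polynomial time.*
3. *Every hitting set of $\mathcal A$ of size at most $k$ contains a hitting set of the form $S(z)$ for one of the maps.*

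*The hidden constants may also depend on $\Delta$.*

*Proof.* Greedily color $\mathcal A$ with $\chi=q\Delta$ colors so that members of the same color are disjoint. Split each color class into *blocks* of at most $\ell$ members, using at most $\Delta k/\ell+\chi$ blocks in total. Here $\ell$ is a constant with $\Delta\log(\ell+1)/\ell\le\gamma$.

We construct one map for every choice of *budgets* $k_B\in\{0,\dots,\ell\}$ for the blocks $B$ with $\sum_Bk_B\le k$. There are at most $(\ell+1)^{\Delta k/\ell+\chi}=O(2^{\gamma k})$ choices. Block $B$ receives $\lceil k_B\log q\rceil$ bits of $z$, which we read as $k_B$ symbols from $[q]$ by a fixed surjection. The total number of bits is at most $k\log q+\Delta k/\ell+\chi$.

We also fix a surjection from $[q]$ onto each member of $\mathcal A$, so that a symbol selects a vertex of that member. Starting with $S_0=\emptyset$, we process the colors $a=1,\dots,\chi$. In each block $B$ of color $a$, take the first $k_B$ members that miss $S_{a-1}$, or all of them if there are fewer. The $i$-th symbol of $B$ selects a vertex of the $i$-th such member. Adding the selected vertices to $S_{a-1}$ gives $S_a$. We put $S(z)=S_\chi$, and item 1 follows.

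A vertex $v$ lies in at most one member of color $a$. If there is none, its status does not change in round $a$. Otherwise, whether $v\in S_a$ is determined by the bits of that member's block and by the intersection of $S_{a-1}$ with the at most $q\ell$ vertices of the block. The number $p_a$ of relevant bits thus satisfies $p_0=0$ and
$$p_a\le q\ell\,p_{a-1}+\lceil\ell\log q\rceil .$$
As $\chi$ is constant, this proves item 2.

For item 3, let $S$ be a hitting set of size at most $k$. We choose budgets and symbols color by color. Let $k_B$ be the number of members of $B$ that miss $S_{a-1}$, and let each symbol select a vertex of $S$. Vertices selected in one round are distinct, since they come from disjoint members. They also lie outside $S_{a-1}$. Hence $\sum_Bk_B=|S_\chi|\le|S|\le k$, so these budgets are allowed. The resulting set is a hitting set contained in $S$. ∎

**Theorem 3.6.** *Fix $q\ge2$ and $\gamma>0$. A hitting instance $I$ of rank $q$ can be transformed in time $2^{\gamma k}D^{O(1)}\mathrm{poly}(|I|)$ into $O(2^{\gamma k})$ CNF formulas. Each has at most*
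$$(\log q+\gamma)k+O(1)$$
*variables and $kD^{O(1)}$ clauses of width $O(\log D)$. Some formula is satisfiable if and only if $I$ has a solution, and every satisfying assignment yields a solution in polynomial time.*

*Proof.* Apply Lemma 3.4 and then Lemma 3.5, both with $\gamma/2$. For every pair $(\mathcal A,\mathcal C)$ and every map, we require that $S(z)$ meet each member of $\mathcal A$ and satisfy each constraint of $\mathcal C$. Each requirement depends on $O(\log D)$ bits, so its truth table yields $D^{O(1)}$ clauses of that width. If $z$ satisfies the formula, then $S(z)$ is a solution.

Conversely, let $S$ be an inclusion-minimal solution. A subset of $S$ misses everything that $S$ misses, so $S$ is an inclusion-minimal hitting set of $\mathcal P$. Choose a pair for $S$ by Lemma 3.4. By Lemma 3.5, some $S(z)\subseteq S$ is a hitting set of $\mathcal A$, and hence of $\mathcal P$. Minimality gives $S(z)=S$, so $z$ satisfies the corresponding formula. ∎

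## 4 Previous Work on Sparsification and Lower Bounds

With the main tool in place, we explain which of its ingredients have appeared before and how our results relate to earlier ones.

The branching rule and graded thresholds of Section 3.1 come from the Sparsification Lemma of Impagliazzo, Paturi and Zane (2001). We run their argument online and charge it to the solution size. Truncating a long clause and paying only when the truncation fails is due to Schuler (2005). The resulting relation between width and density was developed by Calabro, Impagliazzo and Paturi (2006). There, a failed truncation fixes variables. In Section 3.2 it only produces further sets to be hit, and we bound the number of failures through Lemma 3.3. The distinction between many disjoint terms and a small set meeting all terms goes back to Furst, Saxe and Sipser (1984). Storing one count per block, as in Section 3.3, is a standard device in succinct data structures.

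Cygan et al. (2016) proved equivalences between bounded-width satisfiability and problems such as Hitting Set, parameterized by the size of the universe. Our parameter is the size of the solution. Kundu et al. (2026) transfer subexponential algorithms for bounded-width satisfiability to vertex deletion with finitely many obstructions. Their result is the optimization counterpart of Theorem 6.2 below. Theorem 3.6 also handles arbitrarily many negative samples, and it retains the exact coefficient $\log q$.

On the side of lower bounds, the passage from a learner to a consistent hypothesis is due to Pitt and Valiant (1988), and Brand, Ganian and Simonov (2023) gave its parameterized form. Ganian, Khazaliya and Simonov (2023) classified several consistency problems as tractable or hard, and used negative samples as clauses for 2-coloring. Neither of the last two works determines optimal bases. Excluding $2^{o(n)}$-time satisfiability for wide clauses from $\mathsf{FPT}\ne\mathsf{W}[1]$ is known (Chen et al. 2006), and Molter (2026) derives many running-time lower bounds from that assumption. The second part of Theorem 6.1 follows this approach.

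## 5 Learning on Graphs

We begin with the invariant that determines the base.

**Definition 5.1.** A vertex $v$ of a graph $G\notin\mathcal H$ is *critical* if $G-v\in\mathcal H$. The *critical number* $q(\mathcal H)$ is the largest integer $q$ such that arbitrarily large graphs outside $\mathcal H$ have at least $q$ critical vertices.

A critical vertex belongs to every induced obstruction, so $q(\mathcal H)\le h$. From now on we write $q=q(\mathcal H)$.

A *template* is a sequence of graphs $T_0,T_1,\dots$ of the following form. The graph $T_p$ consists of a fixed obstruction $F$ and $p$ further vertices, called *twins*. The twins have the same fixed neighborhood in $F$, and either always form a clique or always form an independent set.

**Lemma 5.2.** *There are a template and a set $R\subseteq V(F)$ of size $q$ whose vertices are critical in every $T_p$. Moreover, $q\ge2$, and $q$ is computable from the list of obstructions.*

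*Proof.* Take a sufficiently large $G\notin\mathcal H$ with a set $R$ of $q$ critical vertices, and an induced obstruction $F$ in $G$. Then $R\subseteq V(F)$. By the pigeonhole principle and Ramsey's theorem, some $h$ vertices outside $F$ have the same neighborhood in $F$ and form a clique or an independent set. Together with $F$ they induce a graph $T_h$, in which the vertices of $R$ are critical.

For any template and any $v\in V(F)$, every induced subgraph of $T_p-v$ on at most $h$ vertices also occurs in $T_h-v$. So a vertex that is critical in $T_h$ is critical in every $T_p$. This proves the first statement. It also shows that $q$ is the maximum number of critical vertices of $T_h$ over the finitely many templates, which is computable.

By Ramsey's theorem, $\mathcal H$ contains all edgeless graphs or all complete graphs. Complementation preserves $q$, so assume the former. For $N\ge h$, take an $N$-vertex graph outside $\mathcal H$ with as few edges as possible. It has an edge $uv$. Removing all edges at $u$, or all edges at $v$, gives a graph in $\mathcal H$. Hence both $u$ and $v$ are critical. ∎

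*Example.* Padding $K_2$, $P_3$, $P_4$ and $C_5$ with isolated vertices shows that edgeless graphs, cluster graphs, cographs and split graphs have critical numbers $2$, $3$, $4$ and $5$. The critical number can be smaller than the size of every minimal obstruction. The graphs that are complete or edgeless form a class whose minimal obstructions have three vertices, but whose critical number is $2$.

### 5.1 From Learning to Satisfiability

**Lemma 5.3.** *Finding a set of size at most $k$, where $k\ge1$, that is consistent with given labeled graphs reduces in polynomial time to $N^{O(1)}$ hitting instances of rank $q$. Each has parameter $k$ and one family $\mathcal N_i$ per negative sample.*

*Proof.* Choose $n_0$ so that every graph outside $\mathcal H$ with at least $n_0$ vertices has at most $q$ critical vertices. We directly test the polynomially many sets whose complement has fewer than $n_0$ vertices. Every other set misses some $Y\subseteq[N]$ of size $n_0$. For each such $Y$, define
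$$\mathcal F_Y(G)=\{X\subseteq[N]\setminus Y:\ |X|\le q,\ G[Y\cup X]\notin\mathcal H\}.$$

Let $S$ miss $Y$. We claim that $G-S\notin\mathcal H$ if and only if $S$ misses a member of $\mathcal F_Y(G)$. The "if" direction holds because $\mathcal H$ is closed under vertex deletion. For the converse, choose an inclusion-minimal $X\subseteq[N]\setminus(S\cup Y)$ with $G[Y\cup X]\notin\mathcal H$. Every vertex of $X$ is critical in this graph, so $|X|\le q$.

The instance for $Y$ has ground set $[N]\setminus Y$. Its family $\mathcal P$ is the union of $\mathcal F_Y(G)$ over the positive samples, and each negative sample $G$ contributes the family $\mathcal F_Y(G)$. ∎

Only negative samples contribute to the density. The next lemma keeps their number independent of $N$.

**Lemma 5.4.** *For every $\gamma>0$, there are a constant $C$ and a learner with a satisfiability oracle that runs in time $2^{\gamma k}(2/\varepsilon)^C\,\mathrm{poly}(N,1/\delta)$. The degree of the last factor depends only on $\mathcal H$. Every oracle query has at most $(\log q+\gamma)k+C$ variables and at most $k(2/\varepsilon)^C$ clauses, of width at most $C\log(2/\varepsilon)$.*

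*Proof.* The case $k=0$ is trivial. If $\delta<2^{-k}$, then $h^k$ is polynomial in $1/\delta$, and we use the $h^k\cdot\mathrm{poly}$ learner of Brand, Ganian and Simonov (2023). Otherwise, draw two independent batches of sizes
$$\Bigl\lceil\tfrac2\varepsilon\bigl(k\ln(N+1)+\ln\tfrac3\delta\bigr)\Bigr\rceil\qquad\text{and}\qquad\Bigl\lceil\tfrac2\varepsilon\bigl(k\ln h+\ln\tfrac3\delta\bigr)\Bigr\rceil .$$
Keep the positive samples of the first batch and the negative samples of the second. There are $O(k/\varepsilon)$ of the latter.

The target is consistent with the kept samples. Lemma 5.3 and Theorem 3.6, with $D=O(1/\varepsilon)$, therefore find a consistent set of size at most $k$ within the stated bounds. Remove vertices from it for as long as all kept positive samples remain correctly labeled, and output the result. The negative samples remain correctly labeled throughout.

There are at most $(N+1)^k$ sets of size at most $k$. By a union bound, with probability at least $1-\delta/3$, every such set that fits the kept positive samples has false-negative probability at most $\varepsilon/2$.

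At most $h^k$ of the sets that fit these samples are inclusion-minimal. Indeed, each is a leaf of the depth-$k$ search tree that branches on the vertices of a surviving obstruction. This collection contains the output and is determined by the first batch. By a second union bound, with probability at least $1-\delta/3$, every member that fits the kept negative samples has false-positive probability at most $\varepsilon/2$.

The output thus has error at most $\varepsilon$ with probability at least $1-2\delta/3$. This leaves $\delta/3$ for the errors of a randomized implementation of the oracle. ∎

### 5.2 From Satisfiability to Learning

Consider $k$ variables with domain $[q]$. A *nogood* is a nonempty partial assignment, and a full assignment is *feasible* for a list of nogoods if it extends none of them.

**Lemma 5.5.** *Given $M$ nogoods on $k$ variables, one can construct $M+k+O(1)$ labeled graphs on $qk+O(1)$ vertices in polynomial time such that:*

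1. *If a feasible assignment exists, then some set of exactly $k$ vertices is consistent.*
2. *Every consistent set, of any size, yields a feasible assignment.*

*Consequently, one run of a learner with $1/\varepsilon=M+k+O(1)$ and $\delta=1/3$ finds a feasible assignment with probability at least $2/3$, if one exists.*

*Proof.* Take the template, $F$ and $R$ from Lemma 5.2. The vertex set consists of a vertex $x_{i,a}$ for each $i\in[k]$ and $a\in[q]$, and a set $W$ of $|V(F)|$ further vertices.

To *place* the template means to put $F$ on specified vertices and to use all other vertices as twins. Deleting a set that meets the copy of $R$ then gives a graph in $\mathcal H$. Deleting a set that misses the copy of $F$ does not. We use three kinds of samples.

First, for each $u\in W$, place $F$ on $W$ with a vertex of $R$ at $u$, and label the graph negative. A set is consistent with all of these samples exactly when it misses $W$. We consider only such sets $S$ from now on.

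Second, for each $i\in[k]$, place $R$ on $x_{i,1},\dots,x_{i,q}$ and the rest of $F$ inside $W$. Label the graph positive. The set $S$ is consistent with it exactly when it contains some $x_{i,a}$.

Third, fix $r\in R$. For each nogood, let $Z$ consist of the vertices $x_{i,a}$ for which the nogood assigns $a$ to $i$. On the vertices outside $Z$, put a copy of $T_p-r$ for the appropriate $p$, with $F-r$ inside $W$. Join every vertex of $Z$ to the former neighbors of $r$. If $Z\subseteq S$, then deleting $S$ leaves an induced subgraph of $T_p-r\in\mathcal H$. Otherwise a surviving vertex of $Z$ completes a copy of $F$. We label this graph negative, which expresses $Z\not\subseteq S$.

A feasible assignment gives a consistent set of size $k$. Conversely, choosing one vertex $x_{i,a}$ of a consistent set for each $i$ gives a feasible assignment.

Finally, run the learner on the uniform distribution over the constructed samples, with $\varepsilon$ below the weight of one sample. A hypothesis of error at most $\varepsilon$ is then consistent. ∎

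**Lemma 5.6.** *Fix $\gamma>0$. Satisfiability of a CNF formula with $n$ variables and $m$ clauses reduces in time $2^{\gamma n}(n+m)^{O(1)}$ to the feasibility of one of $O(2^{\gamma n})$ lists of nogoods. Each list has at most $n(2+m/n)^{O(1)}$ nogoods on $k$ variables, where $k\log q\le(1+\gamma)^2n+O(1)$.*

*Proof.* We first reduce the width. View the formula as a hitting instance of rank $2$ on its literals, with parameter $n$. The family $\mathcal P$ consists of the pairs $\{x,\bar x\}$, and each clause contributes the family of its literals as singletons. The solutions are exactly the sets of false literals of satisfying assignments. With $D=2+m/n$, Theorem 3.6 gives $O(2^{\gamma n})$ formulas. Each has $n'\le(1+\gamma)n+O(1)$ variables and $nD^{O(1)}$ clauses of width $O(\log D)$. Discard those with an empty clause.

We now use the standard grouping of variables. Fix an integer $g\ge(\log q)/\gamma$, and split the Boolean variables into $\lceil n'/g\rceil$ groups of size at most $g$. Represent the assignments of each group, by a surjection, using $\lceil g/\log q\rceil$ variables with domain $[q]$. Then
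$$k\log q\le(g+\log q)(n'/g+1)\le(1+\gamma)n'+O(1).$$
A clause involves $O(\log D)$ groups. The $D^{O(1)}$ assignments to those groups that falsify it become nogoods. ∎

**Theorem 5.7.** *For every nontrivial class $\mathcal H$ defined by finitely many forbidden induced subgraphs,*
$$\operatorname{base}(\mathcal H)=q(\mathcal H)^\sigma .$$
*The value does not change if learners may output vertex sets of arbitrary size.*

*Proof.* Let $\alpha>\sigma$. Answer the queries of Lemma 5.4 with an algorithm of exponent $\alpha$, repeated so that its total error probability is at most $\delta/3$. The resulting learner has base $2^{\gamma+\alpha(\log q+\gamma)}$. Letting $\gamma\to0$ and $\alpha\to\sigma$ gives $\operatorname{base}(\mathcal H)\le q^\sigma$.

Conversely, suppose that a learner has base $q^\alpha$ and outputs vertex sets of any size. Apply it, through Lemma 5.5, to each list from Lemma 5.6, and check the assignments it returns. Both $N$ and $1/\varepsilon$ are polynomial in $n+m$. We thus decide satisfiability, with one-sided error, in time
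$$2^{(\gamma+\alpha(1+\gamma)^2)n}(n+m)^{O(1)}.$$
Letting $\gamma\to0$ gives $\sigma\le\alpha$. ∎

*Remark.* The equivalence does not rely on exponentially small errors. Lemma 5.4 turns error $\varepsilon\ge k^{-O(1)}$ into $k^{O(1)}$ clauses, and Lemmas 5.5 and 5.6 turn $n^{O(1)}$ clauses into error $\varepsilon\ge n^{-O(1)}$.

## 6 Lower Bounds and the Role of Accuracy

We now turn to concrete consequences. The *hyperclique hypothesis* (Lincoln, Vassilevska Williams and Williams 2018) states that for all fixed $K>r\ge3$, detecting a $K$-clique in an $r$-uniform hypergraph on $\nu$ vertices requires time $\nu^{K-o(1)}$. We use it for randomized algorithms.

**Theorem 6.1.** *Let $\mathcal H$ be as in Theorem 5.7. The following hold even for learners that output vertex sets of arbitrary size.*

1. *If $\operatorname{base}(\mathcal H)<q(\mathcal H)$, then there is $\gamma>0$ such that, for every $r$ and all sufficiently large $K$, $r$-uniform $K$-cliques can be detected in time $O(\nu^{(1-\gamma)K})$. In particular, $\operatorname{base}(\mathcal H)=q(\mathcal H)$ under the hyperclique hypothesis.*
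2. *Let $g$ be positive, computable, non-decreasing and unbounded. If a learner runs in time $2^{k/g(k)}(N/(\varepsilon\delta))^{O(1)}$, then Clique has a randomized fixed-parameter algorithm.*

*Proof.* Represent each of the $K$ sought vertices, by a surjection, using $\lceil\log_q\nu\rceil$ variables with domain $[q]$. For every $r$ of these groups, forbid all assignments that do not describe $r$ distinct vertices forming an edge. This gives $k=K\lceil\log_q\nu\rceil$ variables and at most $(Kq\nu)^r$ nogoods. The feasible assignments describe exactly the $K$-cliques, and we apply Lemma 5.5.

For item 1, a learner with base $q^\alpha$, where $\alpha<1$, gives running time $O(\nu^{\alpha K+cr})$ for fixed $K$ and $r$. The constant $c$ depends only on the learner and $\mathcal H$. We may therefore take $\gamma=(1-\alpha)/2$.

For item 2, let $r=2$. If $g(k)\ge K$, then $2^{k/g(k)}\le2\nu$, and the running time is polynomial. Otherwise $k$ is bounded by a computable function of $K$, and we try all $q^k$ assignments. ∎

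These lower bounds use the requirement that the running time be polynomial in $1/\varepsilon$. If ETH fails, they cannot extend to any fixed accuracy.

**Theorem 6.2.** *Let $\mathcal H$ be as in Theorem 5.7, and suppose that ETH fails. For all fixed $\varepsilon,\gamma>0$, there is a learner with error $\varepsilon$ that runs in time $2^{\gamma k}\mathrm{poly}(N,1/\delta)$. The degree of the polynomial depends only on $\mathcal H$.*

*Proof.* Apply Lemma 5.4 with $\gamma/2$. Since $\varepsilon$ is fixed, all queries have constant width and $O(k)$ variables. As ETH fails, each can be answered in time $O(2^{\gamma k/4})$. Repetition makes the total error probability at most $\delta/3$ within the stated time. ∎

## 7 Conclusion

For nontrivial classes with finitely many forbidden induced subgraphs, the optimal base for properly learning deletion sets is determined by two quantities. The class contributes one computable integer, and everything else is the exponent of CNF satisfiability. Once the search tree has been narrowed to the critical number, any further improvement of the base for any such class is a faster algorithm for satisfiability, and conversely.

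We have not determined $\sigma$ itself. It also remains open whether the equivalence can be made uniform in the polynomial factor, since the degree of $1/\varepsilon$ in Lemma 5.4 grows as $\gamma$ tends to zero. In particular, would an algorithm for CNF satisfiability with running time $2^{o(n)}m^{O(1)}$ yield a learner for vertex covers with running time $2^{o(k)}(N/(\varepsilon\delta))^{O(1)}$?
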